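# Lipschitz distance and continuous network approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $k\ge2$ and large $n$, every metric on $n$ points lies within Lipschitz distance $\log k+O(1)$ of the path metric of a network on the same points with at most $n^{1+1/k}$ edges. We ask what happens if this path metric must depend continuously on the data, as the single link hierarchy does. The best worst-case distance then becomes $2\log k+O(1)$. In other words, continuity squares the stretch of sparse spanners. A universal lower bound is derived from Brouwer's theorem. It is attained, up to the additive constant, by means of continuous spectral sparsifiers of nearly linear size. For methods that never increase Lipschitz distances, the answer lies between $(k-1)\log2$ and $O(k\log k)$.

*Mathematics Subject Classification 2020:* 62H30, 05C12, 54E35, 68R12.

*Key words & Phrases:* Lipschitz distance, single link clustering, continuity, spanner, spectral sparsifier.

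## 1. Networks.

Let $M=\{1,\dots,n\}$ with $n\ge3$. Let $E$ be the set of unordered pairs of distinct points, and $\mathrm{Met}\subset(0,\infty)^E$ the set of metrics on $M$. We write $\log$ for the natural and $\lg$ for the binary logarithm.

A *network* is a connected graph with vertex set $M$ and positive edge lengths. No auxiliary vertices are allowed. The *size* of a metric $\rho$ is the least number of edges of a network whose shortest path metric is $\rho$. The *slack* of a pair $e=ab$ is

$$\sigma_e(\rho)=\min_{c\ne a,b}\{\rho(a,c)+\rho(c,b)-\rho(a,b)\}.\tag{1.1}$$

A pair with positive slack is *essential*. It is an edge of every network that defines $\rho$.

Sparse networks that approximate a metric are called spanners. The standard construction is the *greedy procedure* with parameter $k$. It runs through an ordered set of pairs and keeps a pair unless its ends are already joined by a path of at most $2k-1$ kept pairs.

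1.2. *Proposition* [Althöfer et al., 1993]. The greedy procedure keeps at most $2n^{1+1/k}$ pairs. If it is applied to $E$ in order of increasing $d$, the kept pairs, with their $d$-lengths, define a metric between $d$ and $(2k-1)d$.

## 2. Lipschitz distance and stability.

The Lipschitz distance between two metrics is

$$\delta_L(d,d')=\log\Big(\max_e\frac{d'(e)}{d(e)}\cdot\max_e\frac{d(e)}{d'(e)}\Big).\tag{2.1}$$

The single link metric $u$ of $d$ assigns to $ab$ the least possible longest step of a chain from $a$ to $b$. It satisfies $u\le d\le(n-1)u$. In [Hazewinkel, 1995] it is proved that no hierarchy is nearer to $d$ than $u$. Single link is also stable: the map $d\mapsto u$ is continuous and does not increase $\delta_L$. Continuity is among the conditions that [Jardine and Sibson, 1971] impose on a method of classification. For hierarchies it therefore costs nothing. But a hierarchy can be as far as $\log(n-1)$ from the data, and sparse networks come much nearer. We ask what stability costs for them.

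A *method* is a map $F:\mathrm{Met}\to\mathrm{Met}$. Its *size* is the largest size of a metric $F(d)$. It has *stretch* $t$ if $d\le F(d)\le td$ for all $d$. Up to multiplying $F(d)$ by $\max_e d(e)/F(d)(e)$, which preserves continuity and size, this says that $\delta_L(d,F(d))\le\log t$. The method is *nonexpansive* if $\delta_L(F(d),F(d'))\le\delta_L(d,d')$ for all $d,d'$.

For an integer $k\ge2$, let $\delta(k)$ be the infimum of the numbers $\log t$ such that, for all large $n$, some method has stretch $t$ and size at most $n^{1+1/k}$. Define $\delta_{\rm cont}(k)$ and $\delta_{\rm ne}(k)$ in the same way for continuous and for nonexpansive methods. Proposition 1.2 and the dense graphs of large girth of [Erdős, 1959] give the known value $\delta(k)=\log k+O(1)$.

2.2. *Theorem.* For all integers $k\ge2$,

$$2\log k\le\delta_{\rm cont}(k)\le2\log k+O(1),$$

$$(k-1)\log2\le\delta_{\rm ne}(k)\le4k\log(4k+2).$$

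The lower bounds are Theorems 3.1 and 6.1 with parameter $k-1$. The upper bounds are Theorem 5.1 with $r=8k+1$ and Theorem 6.2 with parameter $2k+1$.

2.3. *Remark.* Kinetic and dynamic spanners follow changing data, but their output may depend on the history [Gao, Guibas, and Nguyen, 2006; Bhore, Conroy, and Filtser, 2026]. The cost of continuous change for moving spanning trees is studied in [Meulemans et al., 2018]. Randomized graph algorithms with stable output distributions appear in [Kumabe and Yoshida, 2023], and continuous maps onto tree metrics in [Moulton and Steel, 1999]. I know of no earlier size bounds for spanners or sparsifiers that are continuous functions of the input alone.

We use the Chernoff bound in the form $\Pr(Y\ge R)\le2^{-R}$, for $Y$ binomial and $R\ge6\,\mathbf EY$.

## 3. A universal lower bound.

3.1. *Theorem.* Let $k\ge1$ be an integer. A continuous method of stretch $t<(k+1)^2$ has size greater than $10^{-5}n^{1+1/k}/(k\lg n)$.

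We shall lengthen whichever edges the method uses. At a fixed point of this process each useful edge has length at least $k+1$, and some pair at distance $1$ needs $k+1$ of them.

Put $c=10^{-5}$, $X=n^{1+1/k}$, $m=cX/(k\lg n)$ and $\Delta=\lfloor n^{1/k}/100\rfloor$. Networks are connected, so we may assume $m\ge n-1$. Then $n^{1/k}\ge1/(2c)$, so $n$, $X$ and $\Delta$ are large.

3.2. *Lemma.* There is a graph $G$ on $M$ with at least $X/8$ edges and the following properties.

(i) For every $e\in E$ there is a set $C(e)$ of at most $4k\lg n$ edges of $G$ that meets every path in $G$ of at most $k$ edges between the ends of $e$.

(ii) Let $H$ be a graph on $M$ with at most $m$ edges and degrees at most $\Delta$, and let $B\subset M$ have at most $n/100$ points. Let $Q(H,B)$ consist of the pairs that meet $B$ or are joined in $H$ by a path of at most $k$ edges. Then $G$ has fewer than $X/16$ edges in $Q(H,B)$.

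*Proof.* Take each pair independently with probability $p=n^{1/k}/(2n)$. With probability above $0.9$ there are at least $X/8$ edges.

The expected number of paths of at most $k$ edges between two given points is at most $\sum_{j=1}^k(pn)^j/n\le1$. Edge-disjoint paths occur independently, so the probability that there are $s$ such paths, pairwise edge-disjoint, is at most $1/s!\le2^{1-s}$. Hence, with probability at least $1-n^{-2}$, no pair has more than $4\lg n$ of them. Let $C(e)$ be the union of a maximal edge-disjoint family. This gives (i).

In (ii), a point reaches at most $2\Delta^k\le n/50$ others in $k$ steps. So $|Q(H,B)|\le n^2/50$, and the expected number of edges of $G$ in this set is at most $X/100$. The probability of $X/16$ or more is at most $2^{-X/16}$. There are at most $n^{2m}2^n\le2^{4cX}$ choices of $(H,B)$, and a union bound finishes the proof. ∎

*Proof of Theorem 3.1.* Suppose $F$ has size at most $m$. Put $\ell=k+1$ and choose $\tau\in(0,1)$ with $t<(1-\tau)\ell^2$. For a metric $\rho$ let $\varphi_e=\min\{1,\sigma_e(\rho)/\tau\}$, and call $e$ *firm* if $\varphi_e=1$. Give each edge $f$ of $G$ the length

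$$1+k\max\{\varphi_e: f\in C(e)\},$$

where an empty maximum is $0$. Let $d_0$ be the minimum of $\ell$ and the resulting path distance. By (i),

$$d_0(e)=\ell\quad\text{for every firm pair }e.\tag{3.3}$$

Next we move the points of large degree away from the others. Put

$$h_a=\ell^2\min\Big\{1,\max\Big\{0,\sum_{e\ni a}\varphi_e-\Delta\Big\}\Big\},\qquad A(\rho)(a,b)=d_0(a,b)+h_a+h_b.$$

The map $A$ is continuous. It takes its values in the compact convex set of metrics with all distances in $[1,\ell+2\ell^2]$. By Brouwer's theorem there is a $d$ in this set with $d=A(F(d))$. From now on $\rho=F(d)$.

Let $B$ be the set of points that lie in more than $\Delta$ essential pairs. Then $|B|\le2m/(\Delta+1)\le n/100$, and $h_a=0$ for $a\notin B$. Let $H$ consist of the firm pairs both of whose ends have $h_a<\ell^2$. It has at most $m$ edges and degrees at most $\Delta$.

The sets $C(e)$ with $e$ essential together contain at most $4cX<X/16$ edges. By (ii), some edge $f$ of $G$ lies in none of them and is not in $Q(H,B)$. For this edge $d(f)=1$, so $\rho(f)\le t$.

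Regard $f$ as a walk of one step. As long as the walk has a step that is not firm, replace it by two steps through a point attaining the minimum in (1.1). Each replacement adds less than $\tau$ to the $\rho$-length, and every step has $\rho$-length at least $1$. So a walk of $j$ steps and length $\lambda$ obtained in this way satisfies $j\le\lambda\le t+j\tau$. Therefore the process stops, at a walk of firm steps with

$$\lambda\le t/(1-\tau)<\ell^2 .$$

Since $\rho\ge d$, it follows from (3.3) that this walk has at most $k$ steps. For the same reason it visits no point with $h_a=\ell^2$. So it lies in $H$, and $f\in Q(H,B)$. This is a contradiction. ∎

Without continuity, $O(n)$ edges suffice for stretch $O(\log n)$. With continuity, $O(n)$ edges force the stretch to be a power of $n$, as it is for single link.

3.4. *Proposition.* Let $q\ge1$ be an integer. If a continuous method has stretch $t$ and size less than $qn/2$, then $t\ge\frac23\lfloor(n/2)^{1/q}\rfloor$.

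*Proof.* We may assume $L=\lfloor(n/2)^{1/q}\rfloor\ge2$. Fix $L^q$ points of $M$ at the integer points of $[0,L-1]^q$, and let the others move freely in this cube. Put $d(a,b)=1+\|x_a-x_b\|_\infty$, where $x_a$ is the position of $a$.

These metrics are parametrized by a cube of dimension at least $qn/2$. The metrics of size at most $m$ lie in finitely many linear spaces of dimension at most $m$. By Lebesgue's covering theorem, some fibre of $F$ therefore meets two opposite faces of the parameter cube. This gives $d,d'$ with $F(d)=F(d')$, for which one coordinate of some moving point $a$ equals $0$ and $L-1$ respectively. Let $b$ be the fixed point obtained by rounding the first position of $a$. Then $L=d'(a,b)\le F(d)(a,b)\le t\,d(a,b)\le3t/2$. ∎

## 4. Continuous sparsification.

Let $V\subset\mathbf R^n$ be the space of vectors with sum zero. For $e=ab$ let $b_e\in V$ be the difference of the $a$-th and $b$-th unit vectors. For weights $w\in[0,\infty)^E$ put $L_w=\sum_ew_eb_eb_e^T$. This operator on $V$ is positive definite when the support of $w$ is a connected graph on $M$. For symmetric operators write $Z(e)=b_e^TZb_e$ and $\langle Z,L\rangle=\operatorname{tr}ZL$.

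4.1. *Theorem.* Let $0<\varepsilon<1$. On the set of weights with connected support there is a continuous map $w\mapsto v\in[0,\infty)^E$ such that

$$(1-\varepsilon)L_w\preceq L_v\preceq L_w$$

and $v$ has $O(\varepsilon^{-3}n\log^5n)$ nonzero coordinates.

The support of $v$ need not lie in that of $w$. Section 8 shows that this cannot be avoided. Without continuity, $O(\varepsilon^{-2}n)$ edges suffice [Batson, Spielman, and Srivastava, 2012].

We use a packing program, as in [Lee and Sun, 2017], together with matrix multiplicative weights [Arora and Kale, 2007]. The new point is that one fixed perturbation of the objective makes the optimum sparse for all inputs at once. The first lemma uses the exponential shifts of [Miller, Peng, and Xu, 2013].

4.2. *Lemma.* Let $\mathcal F\subset\mathbf R^E$ be finite and nonempty, let $0<\alpha\le1$, and put $\eta=\alpha/(2\log(4|E|))$. There is a $\theta\in[0,\alpha]^E$ with the following property. If $f\in\mathcal F$ satisfies $f_e\ge\theta_e-\eta$ for all $e$, then $f_e\le\theta_e+\eta$ for at most $3\log(4|\mathcal F|)$ pairs $e$.

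*Proof.* Let the $\theta_e$ be independent exponential variables of mean $2\eta$. They are all at most $\alpha$ with probability at least $3/4$.

Fix $f$, and condition on the set $S$ of pairs with $\theta_e\ge f_e-\eta$. By lack of memory, each $e\in S$ independently has $\theta_e>f_e+\eta$ with probability at least $\exp(-1)>1/3$. If $|S|>3\log(4|\mathcal F|)$, the probability that none does is at most $(2/3)^{|S|}\le1/(4|\mathcal F|)$. Now sum over $f$. ∎

4.3. *Lemma.* Let $0<\eta\le1$. Consider the vectors $(\min\{2,Z(e)/B(e)\})_{e\in E}$, where $Z\succeq0$ and $B\succ0$. They have an $\eta$-net $\mathcal F$ in the maximum norm with $\log|\mathcal F|=O(\eta^{-2}n\log n\,\log(n/\eta))$.

*Proof.* The numbers $Z(e)$ are the squared distances of $n$ points in a Euclidean space, and so are the numbers $B(e)$. By [Johnson and Lindenstrauss, 1984] they agree, within factors $1\pm\eta/20$, with the squared distances of points $z_a$, respectively $y_a$, in $\mathbf R^q$, where $q=O(\eta^{-2}\log n)$. This replacement changes the truncated ratios by at most $\eta/4$.

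The new truncated ratios are determined to within $\eta/2$ by the signs of the polynomials

$$|z_a-z_b|^2-\tfrac12 i\eta\,|y_a-y_b|^2,\qquad ab\in E,\quad i=0,1,\dots,\lfloor4/\eta\rfloor.$$

By Warren's theorem, $s$ quadratic polynomials in $N$ real variables have at most $(50s)^N$ sign patterns, zeros included [Warren, 1968; Alon, 1995]. Here $N=2nq$ and $s\le5n^2/\eta$. ∎

*Proof of Theorem 4.1.* If $\varepsilon<1/n$, take $v=w$. Otherwise put $\alpha=\varepsilon/5$ and let $\eta$ be as in Lemma 4.2. By Lemma 4.3, the vectors $(\min\{2,Z(e)/B(e)\}-1)_e$ have an $(\eta/2)$-net $\mathcal F$ with $\log|\mathcal F|=O(\varepsilon^{-2}n\log^4n)$. Fix a corresponding $\theta$ once and for all.

Let $L=L_w$ and $R_e=b_e^TL^{-1}b_e$. For $B\succ0$, let $x(L,B)$ be the maximizer of

$$\Psi(x)=\sum_eB(e)\Big((1+\theta_e)x_e-\frac\eta4R_ex_e^2\Big)\quad\text{subject to }x\ge0,\ L_x\preceq L.\tag{4.4}$$

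Every feasible $x$ has $R_ex_e\le1$, and $\Psi$ is strictly concave. So the maximizer exists and is unique.

It is also continuous in $(L,B)$. Indeed, along a convergent sequence of data the maximizers stay bounded and their limit points are feasible. Every feasible point of the limit problem becomes feasible along the sequence after multiplication by $1-o(1)$. Hence every limit point is the maximizer of the limit problem.

The constraints hold strictly for small positive $x$. So at $x=x(L,B)$ there is a Lagrange multiplier $Z\succeq0$ with

$$\frac{Z(e)}{B(e)}\ge1+\theta_e-\frac\eta2R_ex_e\quad\text{for all }e,\qquad\text{with equality if }x_e>0 .$$

The corresponding net point $f$ has $f_e\ge\theta_e-\eta$ for all $e$, and $f_e\le\theta_e+\eta$ wherever $x_e>0$. By Lemma 4.2, $x$ has $O(\varepsilon^{-2}n\log^4n)$ nonzero coordinates.

Since $w$ is feasible, $(1+\alpha)\langle B,L_x\rangle\ge\Psi(x)\ge\Psi(w)\ge(1-\eta/4)\langle B,L\rangle$. Therefore

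$$\langle B,L-L_x\rangle\le2\alpha\langle B,L\rangle.\tag{4.5}$$

Now put $T=\lceil\alpha^{-1}\log n\rceil$ and $S_0=0$. For $j=1,\dots,T$ define

$$x^j=x\big(L,\ L^{-1/2}\exp(S_{j-1})L^{-1/2}\big),\qquad D_j=I-L^{-1/2}L_{x^j}L^{-1/2},\qquad S_j=S_{j-1}+D_j .$$

We have $0\preceq D_j\preceq I$, so $\exp(D_j)\preceq I+2D_j$. The Golden–Thompson inequality and (4.5) give

$$\operatorname{tr}\exp(S_j)\le\operatorname{tr}\big(\exp(S_{j-1})\exp(D_j)\big)\le(1+4\alpha)\operatorname{tr}\exp(S_{j-1}).$$

So the eigenvalues of $S_T$ lie between $0$ and $\log n+4\alpha T\le\varepsilon T$. The average $v=T^{-1}\sum_jx^j$ has all the required properties. ∎

## 5. A continuous method.

5.1. *Theorem.* For every integer $r\ge1$ there is a continuous method of stretch $76r^2$ and size $O(n^{1+8/r}\log^7n)$. The implied constant is absolute.

A single sparsifier need not be a good spanner; see [Filtser, Kapralov, and Nouri, 2021]. We show that it does serve a definite fraction of the pairs, at all scales simultaneously, and then repeat. The two factors $r$ in the stretch come from two uses of the ball growing of [Awerbuch, 1985]. Put $\gamma=\frac12(2n)^{-1/r}$.

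5.2. *Lemma.* Consider a loopless multigraph with at most $n$ vertices and nonnegative edge weights of total $\omega>0$. Its vertices can be partitioned so that any two vertices of a part are joined by a path of at most $2r$ edges, and the edges inside parts have weight at least $\gamma\omega$.

*Proof.* Put $\kappa=(2n)^{1/r}$ and $z=\omega/(2\kappa n)$. Choose a vertex. Let $I_i$ be the weight of the edges inside the ball of $i$ steps around it, and $N_i$ the weight of the edges with at least one end in that ball. Then $I_{i+1}\ge N_i$.

Some $i\in\{0,\dots,r\}$ has $N_i\le\kappa(I_i+z)$, since otherwise $N_r>\kappa^{r+1}z=\omega$. Make this ball a part, delete it, and repeat with the same $z$. Summing over the parts gives $\omega\le\kappa I+\omega/2$, where $I$ is the total weight inside parts. ∎

*Proof of Theorem 5.1.* The identity map will do if $r\le8$ or $n$ is bounded. If $r>\lg n$ we may replace $r$ by $\lfloor\lg n\rfloor$. So let $n$ be large and $9\le r\le\lg n$. Put

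$$t=76r^2\le n,\qquad\varepsilon=\gamma^2/16,\qquad J=\lceil10\lg n\rceil,\qquad T=\lceil8\gamma^{-2}\log n\rceil .$$

Fix a continuous $\beta:(0,\infty)\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(1/2,4)$.

*The construction.* For $x\in[0,1]^E$, let $\rho_x$ be the path metric of the complete network with lengths $(t-(t-1)x_e)\,d(e)$. Then $d\le\rho_x\le td$. Put

$$p_e=\max\Big\{0,\ \frac{2\rho_x(e)}{t\,d(e)}-1\Big\}\in[0,1].$$

Start with $x=0$. A round is as follows. For each residue $j$ modulo $J$, form the positive weights

$$w^j_e=\frac{p_e}{d(e)}\sum_{i\equiv j\ (\mathrm{mod}\ J)}\beta\big(2^{-i}d(e)\big)+\frac{n^{-10}}{\max_fd(f)},\tag{5.3}$$

where $i$ ranges over the integers. Let $v^j$ be the image of $w^j$ under Theorem 4.1. Then replace each $x_e$ by

$$\min\Big\{1,\ x_e+n^{10}d(e)\sum_jv^j_e\Big\}.\tag{5.4}$$

After $T$ rounds put $F(d)=\rho_x$.

Every operation is continuous in $d$, and $F$ has stretch $t$. The final $x$ has at most

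$$TJ\cdot O(\varepsilon^{-3}n\log^5n)=O(n^{1+8/r}\log^7n)$$

nonzero coordinates. It remains to show that at the end $p_e<1$ for every $e$. An edge with $x_e=0$ is then longer than the distance between its ends, so all such edges can be omitted.

*Progress in one round.* Fix a scale $s=2^i$. Put

$$a_e=p_e\,\beta(d(e)/s)/d(e),\qquad W=\sum_ea_e .$$

The $p_e$ never increase, so neither does $W$. We claim that a round which starts with $W\ge1/(2s)$ multiplies $W$ by at most $1-\gamma^2/2$.

Let $w=w^j$ and $v=v^j$, where $j\equiv i$. Call the single link classes of $d$ at level $s/n^5$ *atoms*. They have $d$-diameter at most $s/n^4$, hence $\rho_x$-diameter at most $s/n^3$. Let $\Omega$ be the set of pairs that join different atoms. It contains every pair with $a_e>0$.

On $\Omega$, the terms of (5.3) from scales below $s$ vanish. The terms from scales above $s$ contribute at most $2/(n^{10}s)$ per pair. So does the last term, because $W>0$ forces $\max_fd(f)>s/2$. Hence

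$$w_e\ge a_e,\qquad\sum_{e\in\Omega}(w_e-a_e)\le\frac{2}{n^8s}\le\frac W{n^3}.\tag{5.5}$$

For a partition $P$ of $M$ into unions of atoms, let $w[P]$ be the $w$-weight of the pairs of $\Omega$ that lie inside parts. Define $v[P]$ likewise. The weight of the pairs separated by any partition is half the sum, over its parts, of the Laplacian quadratic form of the indicator of the part. So passing from $w$ to $v$ multiplies that weight by a factor in $[1-\varepsilon,1]$. Applying this to $P$ and to the partition into atoms, we obtain

$$|w[P]-v[P]|\le\varepsilon\sum_{e\in\Omega}w_e\le2\varepsilon W.\tag{5.6}$$

Apply Lemma 5.2 to the multigraph on the atoms formed by the pairs with $a_e>0$, with weights $a_e$. These pairs have $d(e)<4s$. We get a partition $P_1$ whose parts have $d$-diameter at most $8rs+(2r+1)s/n^4\le9rs$, and $w[P_1]\ge\gamma W$. By (5.6), $v[P_1]\ge(\gamma-2\varepsilon)W$.

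By (5.4), a pair of $\Omega$ whose new $x_e$ is less than $1$ has $v_e<1/(n^5s)$. Together these pairs have $v$-weight at most $W/n^3$.

Apply Lemma 5.2 again on the atoms, now with weights $v_e$. Use only the pairs of $\Omega$ that lie inside parts of $P_1$ and whose new $x_e$ equals $1$. We get a partition $P_2$ with $v[P_2]\ge\gamma(\gamma-2\varepsilon-n^{-3})W$. By (5.5) and (5.6),

$$\sum_{e\text{ inside a part of }P_2}a_e\ \ge\ (\gamma^2-4\varepsilon-2n^{-3})W\ \ge\ \gamma^2W/2 .$$

Two points in a part of $P_2$ are joined by at most $2r$ edges of new length at most $9rs$, together with at most $2r+1$ steps within atoms. So their new distance is at most $19r^2s$. If such a pair $e$ has $a_e>0$, then $d(e)>s/2$, and its new distance is at most $t\,d(e)/2$. Its new $p_e$ is therefore $0$. This proves the claim.

Initially $W\le n^2/s$, and $(1-\gamma^2/2)^T\le n^{-4}$. So at the end $W<1/(2s)$ at every scale. Given $e$, choose the scale with $s\le d(e)<2s$. Then $p_e\le d(e)W<1$. ∎

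5.7. *Corollary.* There is a continuous method of size $O(n\log^7n)$ and stretch $O(\log^2n)$. Continuous methods of size $n(\log n)^{O(1)}$ require stretch $\Omega\big((\log n/\log\log n)^2\big)$.

*Proof.* Take $r=\lceil\lg n\rceil$ in Theorem 5.1. In Theorem 3.1 take $k$ to be a small constant multiple of $\log n/\log\log n$. ∎

## 6. Nonexpansive methods.

Theorem 5.1 asserts no modulus of continuity. We now ask for the same modulus that single link has. The lower bound uses only hierarchies as inputs.

6.1. *Theorem.* Let $k\ge1$ be an integer. A nonexpansive method of stretch $t<2^k$ has size greater than $n^{1+1/k}/(24k)$.

*Proof.* Suppose the size is $m\le n^{1+1/k}/(24k)$. Since $m\ge n-1$, the integer $q=\lfloor n^{1/k}/3\rfloor$ is at least $n^{1/k}/6$. Put $\alpha=1/(2t)$.

We construct finer and finer partitions $\pi_0=\{M\},\pi_1,\dots,\pi_k$ and ultrametrics $d_0,\dots,d_k$, where all distances of $d_0$ are $1$. Let $P_j$ be the set of pairs inside classes of $\pi_j$.

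Given $\pi_j$ and $d_j$, consider the graph of essential pairs of $F(d_j)$. Make every point of degree at least $q$ a singleton. Colour the other points properly with $q$ colours, and split each class by colour. This defines $\pi_{j+1}$. Obtain $d_{j+1}$ from $d_j$ by multiplying the distances in $P_{j+1}$ by $\alpha$.

In all, at most $2mk/q\le n/2$ points are made singletons because of their degree. The rest fall into at most $q^k\le n/3$ classes of $\pi_k$. So $P_k$ is not empty.

Put $s_j(e)=F(d_j)(e)/d_j(e)\in[1,t]$ and $\mu_j=\min_{e\in P_j}s_j(e)$. Choose a pair $f$ with $s_0(f)=\mu_0$. As a shortest pair of $F(d_0)$ it is essential, so $f\notin P_1$.

Let $e=ab\in P_{j+1}$. This pair is not essential for $F(d_j)$, so some third point $c$ lies between $a$ and $b$ in that metric. The point $c$ is in the same class of $\pi_j$ as $a$ and $b$, for otherwise $F(d_j)(a,c)\ge\alpha^{j-1}>t\,d_j(e)$. Hence $s_j(e)\ge2\mu_j$.

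Now $\delta_L(d_j,d_{j+1})=\log(1/\alpha)$, so nonexpansiveness gives

$$\frac{F(d_j)(e)}{F(d_{j+1})(e)}\cdot\frac{F(d_{j+1})(f)}{F(d_j)(f)}\le\frac1\alpha,\qquad\text{that is,}\qquad\frac{s_{j+1}(e)}{s_{j+1}(f)}\ge\frac{s_j(e)}{s_j(f)} .$$

Thus $\mu_j/s_j(f)$ at least doubles at every step. It starts at $1$, so $t\ge2^k$, a contradiction. ∎

For the upper bound it is enough to multiply each distance by a fixed factor and take shortest paths.

6.2. *Theorem.* For every integer $k\ge1$ there are numbers $c_e\in[1,(2k)^{2k-2}]$, $e\in E$, with the following property. For every metric $d$, the path metric $F(d)$ of the complete network with lengths $c_e\,d(e)$ has size $O(k\,n^{1+2/k}\log n)$. The method $F$ is nonexpansive and has stretch $(2k)^{2k-2}$.

*Proof.* The stretch bound is clear, and $F$ is nonexpansive because it is monotone and homogeneous. For the size we may assume $2\le k\le n$. The argument is a uniform version of the sampling lemma of [Clarkson, 1995]. Put $h=2k-1$ and $m=\lfloor2n^{1+1/k}\rfloor$.

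Given $d$, let $f_1,f_2,\dots$ be the pairs kept by the greedy procedure on $E$, taken in order of increasing $d$. Let $i(e)$ be the least $i$ such that the ends of $e$ are joined by a path of at most $h$ pairs among $f_1,\dots,f_i$. Then

$$d(f_{i(e)})\le d(e)\le h\,d(f_{i(e)}).\tag{6.3}$$

Order $E$ by $i(e)$, breaking ties lexicographically, and call this order $\preceq$. By (6.3), $e'\preceq e$ implies $d(e')\le h\,d(e)$. The order depends only on the sequence $(f_i)$, so at most $n^{2m}$ orders arise.

For such an order and a graph $K$ with at most $m$ edges, let $U(\preceq,K)$ be the set of pairs $e$ whose ends are not joined by a path of at most $h$ edges $e'\in K$ with $e'\preceq e$. There are at most $n^{4m}$ such sets, and $E$ is one of them.

For $j=1,\dots,k$ let $H_j$ be a random graph with edge probability $p_j=n^{j/k-1}$. In particular $H_k=E$. Put $\Lambda=5m\log n$. With positive probability the following hold for every $j$ and every one of the sets $U$:

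$$p_j|U|\ge\Lambda\ \Longrightarrow\ H_j\cap U\ne\emptyset,\qquad\qquad|H_j\cap U|\le6p_j|U|+2\Lambda.\tag{6.4}$$

Indeed, there are at most $2kn^{4m}$ conditions, and each fails with probability at most $n^{-5m}$. Fix such graphs. The *level* of $e$ is the least $j$ with $e\in H_j$. For a pair of level $j$ put $c_e=(2k)^{2j-2}$.

By (6.4) there are $O(\Lambda)$ pairs of level $1$. Now let $d$ be any metric and let $j\ge2$. Apply the greedy procedure to $H_{j-1}$ in the order $\preceq$, obtaining $K$. The set $U=U(\preceq,K)$ misses $H_{j-1}$. So (6.4) gives $|U|<\Lambda/p_{j-1}$, and then $|H_j\cap U|\le8n^{1/k}\Lambda$.

If $e$ has level $j$ and $e\notin U$, its ends are joined in $K$ by a path of length at most $h^2(2k)^{2j-4}d(e)<c_e\,d(e)$. So $e$ can be omitted. Summing over $j$ gives the size bound. ∎

## 7. Summaries that are not networks.

The doubling in Theorem 2.2 cannot be explained by counting parameters. It disappears if the summary may take any form. The next proof passes from a covering number to a continuous encoding. For subsets of Hilbert space this passage is made, by a different argument, in [Cohen et al., 2022].

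7.1. *Theorem.* Let $k\ge1$ be an integer and $0<\varepsilon\le1$. There is a method $F$ with $\delta_L(d,F(d))\le\log(2k-1)+\varepsilon$ for all $d$ that factors, by continuous maps, through a semialgebraic set of dimension $O_\varepsilon(n^{1+1/k}\log^6n)$.

*Proof.* Put $\alpha=\varepsilon/6$, and let $h$, $m$, $f_i$ and $i(e)$ be as in the previous proof. Let $u$ be the single link metric of $d$, and put $x_e=\log(d(e)/u(e))$.

We have $u(e)=d(f_{i'(e)})$, where $i'(e)\le i(e)$ is the first index at which the ends of $e$ become connected. So $\log(d(f_{i(e)})/u(e))$ is a sum of consecutive gaps $\log(d(f_{i+1})/d(f_i))$, and this sum lies in $[0,\log n]$. Round the gaps that occur in these sums down to multiples of $\alpha/m$. As $d$ varies, the vectors of rounded sums form a finite set $\mathcal C\subset[0,\log n]^E$ with $\log|\mathcal C|=O_\varepsilon(m\log n)$. By (6.3), for each $d$ some $z\in\mathcal C$ satisfies

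$$-\alpha<x_e-z_e<\log h+\alpha\quad\text{for all }e.\tag{7.2}$$

A partition of unity then gives a continuous map $d\mapsto z$ into $Y=\operatorname{conv}\mathcal C$ that also satisfies (7.2).

Let $\eta$ be as in Lemma 4.2. By Hoeffding's inequality, every point of $Y$ is within $\eta/2$, in the maximum norm, of an average of $O(\eta^{-2}\log^3n)$ points of $\mathcal C$. This is Maurey's empirical method. So the vectors $(2\alpha-|g_e-z_e|)_e$ with $g,z\in Y$ have an $\eta$-net $\mathcal F$ with $\log|\mathcal F|=O_\varepsilon(m\log^6n)$. Take $\theta$ from Lemma 4.2.

Let $g$ be the point of $Y$ of least Euclidean norm subject to

$$2\alpha-|g_e-z_e|\ge\theta_e\quad\text{for all }e.$$

It is unique. It depends continuously on $z$, because $z$ itself satisfies the constraints strictly. By Lemma 4.2, the set $S$ of tight constraints has $O_\varepsilon(m\log^6n)$ elements. By convexity, $g$ is the point of least norm among all points of $Y$ that agree with it on $S$. For each $S$, the points with this property form a semialgebraic set of dimension at most $|S|$.

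The ultrametrics form a semialgebraic set of dimension $n-1$. So $(u,g)$ ranges over a set of the required dimension. The lengths $h\,u(e)\exp(g_e+3\alpha)$ lie between $d(e)$ and $h\exp(\varepsilon)\,d(e)$. Let $F(d)$ be their path metric. ∎

7.3. *Remark.* Networks with auxiliary vertices lie between the settings of Theorems 3.1 and 7.1, and I do not know which bound they obey. The factor $\log k$ between the two bounds on $\delta_{\rm ne}(k)$ also remains open.

## 8. Examples.

The simplest case of Section 3 needs no random graph. Stretch $3$ is possible with $2n^{3/2}$ edges, by Proposition 1.2. Yet a continuous method of stretch $t<4$ must, for some input, use every pair as an edge.

To see this, choose $\tau\in(0,1)$ with $t<4(1-\tau)$. Every point of $[1,2]^E$ is a metric, so Brouwer's theorem gives a $d$ with $d(e)=1+\min\{1,\sigma_e(F(d))/\tau\}$ for all $e$. A pair that is not essential for $F(d)$ would have $d(e)=1$. As in Section 3, its ends would be joined by a walk of firm steps of total length less than $4$. But such a walk has at least two steps, each of length at least $2$.

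The second example shows that Theorem 4.1 has to allow new edges. Split $M$ into halves $A$ and $B$, and put a spanning tree with unit weights on each. Let the weights on $A\times B$ range over the probability simplex. Suppose that a continuous sparsifier always returns a connected subgraph of its input. Its weights on $A\times B$, normalized to have sum $1$, then define a continuous map of the simplex to itself that sends each face into itself. Such a map is onto. So some output contains all $\lfloor n^2/4\rfloor$ pairs of $A\times B$.

## References.

1. N. Alon, *Tools from higher algebra*, In: Handbook of Combinatorics, Elsevier, 1995, 1749–1783.
2. I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares, *On sparse spanners of weighted graphs*, Discrete Comput. Geom. 9 (1993), 81–100.
3. S. Arora, S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, Proc. STOC, 2007.
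4. B. Awerbuch, *Complexity of network synchronization*, J. ACM 32 (1985), 804–823.
5. J. Batson, D.A. Spielman, N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012), 1704–1721.
6. S. Bhore, J. Conroy, A. Filtser, *Dynamic light spanners in doubling metrics*, arXiv:2603.23490, 2026.
7. K.L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM 42 (1995), 488–499.
8. A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, *Optimal stable nonlinear approximation*, Found. Comput. Math. 22 (2022), 607–648.
9. P. Erdős, *Graph theory and probability*, Canad. J. Math. 11 (1959), 34–38.
10. A. Filtser, M. Kapralov, N. Nouri, *Graph spanners by sketching in dynamic streams and the simultaneous communication model*, Proc. SODA, 2021.
11. J. Gao, L.J. Guibas, A. Nguyen, *Deformable spanners and applications*, Comput. Geom. 35 (2006), 2–19.
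12. M. Hazewinkel, *Lipshits distance and hierarchical clustering*, CWI Report AM-R9506, 1995.
13. N. Jardine, R. Sibson, *Mathematical taxonomy*, Wiley, 1971.
14. W.B. Johnson, J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984), 189–206.
15. S. Kumabe, Y. Yoshida, *Lipschitz continuous algorithms for graph problems*, Proc. FOCS, 2023.
16. Y.T. Lee, H. Sun, *An SDP-based algorithm for linear-sized spectral sparsification*, Proc. STOC, 2017.
17. W. Meulemans, B. Speckmann, K. Verbeek, J. Wulms, *A framework for algorithm stability and its application to kinetic Euclidean MSTs*, Proc. LATIN, 2018.
18. G.L. Miller, R. Peng, S.C. Xu, *Parallel graph decompositions using random shifts*, Proc. SPAA, 2013.
19. V. Moulton, M. Steel, *Retractions of finite distance functions onto tree metrics*, Discrete Appl. Math. 91 (1999), 215–233.
20. H.E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968), 167–178.
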